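\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{hypo}{Hypothesis}

\newcommand{\pc}[1]{\overline{p_{#1}}}
\newcommand{\pg}[1]{\underline{p_{#1}}}
\newcommand{\cc}[1]{\overline{c_{#1}}}
\newcommand{\cg}[1]{\underline{c_{#1}}}
\newcommand{\OPT}{C^*_{\max}}
\newcommand{\pbname}{$(Pm,Pk)\mid \mathit{prec}\mid C_{\max}$}
\newcommand{\algname}{\textsc{HLP-Stretch}}

\title{Scheduling on Hybrid Platforms with $k$ GPUs:\\ a Conditional Lower Bound\\ that is Tight for Fast Accelerators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A typical computing node has many CPUs and only a few GPUs.
We study the non-preemptive scheduling of a task graph on $m$ CPUs and $k$ GPUs with the makespan objective.
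The best known approximation ratio is $4.147$, and Fagnon, Kacem, Lucarelli and Simon derived a lower bound of $3$ from a hypothesis of Bazzi and Norouzi-Fard.
Under the same hypothesis and $P\neq NP$, for every fixed $k$ and with $m$ part of the input, we rule out every ratio below
\[
\rho_k=2+\frac{1+\sqrt{4k^2+1}}{2k}.
\]
For one GPU this is $2$ plus the golden ratio, about $3.618$.
We also give a $(\rho_k+\varepsilon)$-approximation algorithm in two settings.
Both restrict only the offloadable tasks, which can run on either side and are faster on a GPU.
In the first setting, all their GPU times are sufficiently small compared with all their CPU times.
In the second, $k$ is fixed and each path contains a bounded number of them.
The lower bound holds in both settings, so $\rho_k$ is their conditional approximability threshold for every $k$.
For unrestricted instances the window shrinks to $[3.618,\,4.147]$, and we show that its upper end cannot be improved against the standard linear program.
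\end{abstract}

\section{Introduction}

Accelerators are now part of most parallel machines, but they remain a scarce resource: dozens of CPU cores often share one, two or four GPUs.
A scheduler has to decide which tasks deserve a GPU.
It also has to prevent these tasks from holding up more urgent ones.
This paper measures the joint effect of these two difficulties on approximability.

We consider the problem \pbname.
The platform has $m$ identical CPUs and $k\le m$ identical GPUs.
The application is a directed acyclic graph $G=(V,E)$ of sequential tasks.
Task $j$ needs time $\pc j>0$ on a CPU or time $\pg j>0$ on a GPU.
One of the two times may be infinite, and then the task is \emph{GPU-only} or \emph{CPU-only}.
A task runs without interruption, once its predecessors have completed.
The objective is the makespan, whose optimal value is denoted by $\OPT$.

Fagnon, Kacem, Lucarelli and Simon~\cite{FKLS} gave a $(3+2\sqrt2)$-approximation algorithm for this problem.
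They also proved a lower bound of $3$ under a hypothesis of Bazzi and Norouzi-Fard~\cite{BN}, recalled below as Hypothesis~\ref{hyp}, and asked for the gap to be closed.
The upper bound has since dropped to $5$~\cite{FLR} and then to $4.147$~\cite{Chen}.
We know of no published improvement of the lower bound.
As noted in~\cite{FKLS}, List Scheduling has ratio $3$ once the side of every task is known.
A larger lower bound must therefore hide both the allocation and the order of the tasks.

Our results involve the following function and constants:
\begin{equation}\label{eq:g}
g(T)=\Big(T-\frac1k\Big)\Big(1-\frac1T\Big),\qquad
\tau_k=1+\frac{1+\sqrt{4k^2+1}}{2k},\qquad \rho_k=1+\tau_k .
\end{equation}
Here $\tau_k$ is the solution of $g(T)=1$ with $T>1$.
We have $\rho_1\approx3.618$, $\rho_2\approx3.281$, $\rho_4\approx3.133$, and $\rho_k>3+\frac1{2k}$ for all $k$.

Our first contribution is a lower bound (Theorem~\ref{thm:lb}).
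Assuming Hypothesis~\ref{hyp} and $P\ne NP$, no polynomial-time algorithm has a constant ratio below $\rho_k$ on platforms with $k$ GPUs, when $m$ is part of the input.

Our second contribution is a matching algorithm for two classes of instances.
Call task $j$ \emph{offloadable} if $\pg j<\pc j<\infty$.
An instance is \emph{$\gamma$-fast} if $\pg i\le\gamma\,\pc j$ for all offloadable tasks $i$ and $j$.
Its \emph{offloading depth} is the largest number of offloadable tasks on a path of $G$.
Neither notion restricts the other tasks.
We obtain the ratio $\rho_k+O(\gamma^{1/3})$ on $\gamma$-fast instances with small $\gamma$.
We obtain $\rho_k+\varepsilon$, with arbitrary processing times, when $k$ and the offloading depth are fixed (Theorem~\ref{thm:alg}).
The hard instances lie in both classes, so the conditional approximability window closes there for every $k$.
We do not close it for unrestricted instances.

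The following example explains the value $\rho_k$.
Take a chain of CPU tasks of total length $1$ that calls a GPU very often, each time for a negligible duration.
Next to it, place a large batch of offloadable tasks, each with CPU time $T$, whose total load per GPU would be $T-1/k$.
If one task of the batch uses a CPU, the makespan is at least $T$.
Otherwise the chain advances only while some GPU is kept clear of the batch, and the makespan is again about $T$.
A fractional allocation can keep a share $1/T$ of the batch on the CPUs.
It then has critical path $1$ and GPU load $g(T)$.
Choosing $T=\tau_k$ and appending one unit of CPU load gives a gap of $\rho_k$.
The main work in the lower bound is to make this fractional value attainable by an actual, hidden schedule, which keeps the GPUs busy without delaying the chains.

\subsection*{Organization of the paper}

Section~\ref{sec:related} reviews earlier results and the ideas we borrow.
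Section~\ref{sec:algo} describes and analyzes the algorithm, and determines the integrality gap of the standard linear program.
Section~\ref{sec:lb} proves the lower bound, and Section~\ref{sec:conclusion} lists the questions left open.

\section{Related Work}\label{sec:related}

On identical processors, List Scheduling is a $2$-approximation~\cite{Graham}.
Svensson~\cite{Svensson} showed that this is optimal under a variant of the Unique Games Conjecture.
Bazzi and Norouzi-Fard~\cite{BN} introduced their hypothesis to treat preemption and related processors.
Jansen and Ohnesorge~\cite{JO} recently made the bound of $2$ unconditional, by proving the property of layered graphs that their reduction needs.
We do not claim that this property suffices for our reduction.
When every task has a prescribed side, a list schedule is no longer than the sum of the two average loads and the critical path, which gives the ratio $3$~\cite{Jaffe}.

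For \pbname, the constant ratios come from rounding one linear program and then applying List Scheduling.
The successive ratios are $6$ by Kedad-Sidhoum, Monna and Trystram~\cite{KMT}, $3+2\sqrt2$ in~\cite{FKLS}, $5$ by Fagnon, Lucarelli and Rapine~\cite{FLR}, and $1+\omega\approx4.146$ by Chen~\cite{Chen}, where $\omega>1$ solves $\omega-\ln\omega=2$.
Chen also shows that this constant is best possible when the sum of the loads and the critical path is compared with the linear program.
For the gap between the optimal makespan and the linear program, he gives the lower bound $3-1/m$.
These roundings are close to the threshold rounding of Skutella~\cite{Skutella} for the discrete time-cost tradeoff problem.

Our algorithm also rounds by thresholds, but the threshold of a task depends on the GPU congestion around it.
It uses the rounding theorem of Lenstra, Shmoys and Tardos~\cite{LST}.
A nominal clock that is stopped when processors are missing, and a processor held in reserve, both appear in the algorithms of Jansen and Ohnesorge~\cite{JO} for moldable tasks.
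In the lower bound, the pipelining of the parts of a layered graph comes from~\cite{Svensson,BN,FKLS}.
The fact that tasks of very different granularities overlap poorly was exploited for shop scheduling by Feige and Scheideler~\cite{FS} and by Mastrolilli and Svensson~\cite{MS}.

\section{A $(\rho_k+\varepsilon)$-approximation Algorithm for Two Classes of Instances}\label{sec:algo}

Throughout this section, $\eta\in(0,1/4]$ is a fixed rational number, and we are in one of two cases:
\begin{itemize}
\item[(a)] the instance is $\eta^3$-fast;
\item[(b)] $k$ is fixed, and the offloading depth is at most a fixed $\ell\ge1$.
\end{itemize}

\subsection{The Algorithm \algname}

Let $x_j\in[0,1]$ be the share of task $j$ given to the CPUs.
It is fixed to $0$ for GPU-only tasks and to $1$ for CPU-only tasks, and we read $0\cdot\infty$ as $0$.
A task is \emph{fractional} if $0<x_j<1$, and \emph{integral} otherwise.
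We write
\[
\cc j=\pc j/m,\qquad \cg j=\pg j/k,\qquad d_j=x_j\pc j+(1-x_j)\pg j .
\]
The \emph{CPU load} is $\sum_j x_j\cc j$ and the \emph{GPU load} is $\sum_j(1-x_j)\cg j$.
The linear program of~\cite{KMT,FKLS} is
\begin{align*}
\text{minimize } C\quad\text{subject to}\quad
&\textstyle\sum_j x_j\cc j\le C,\qquad \sum_j(1-x_j)\cg j\le C,\\
&C_i+d_j\le C_j\quad \forall (i,j)\in E,\qquad d_j\le C_j\le C\quad\forall j\in V.
\end{align*}
Its optimal value $C^R$ is at most $\OPT$.

A \emph{plan} consists of shares $x_j$, a \emph{window} $[S_j,C_j]$ for each task, and numbers $H,\sigma>0$ with the following properties.
\begin{itemize}
\item[(P1)] All windows lie in $[0,H]$, we have $C_j-S_j\ge d_j$, and $C_i\le S_j$ for $(i,j)\in E$.
\item[(P2)] The GPU load is at most $H$, and the sum of the two loads is at most $2H$.
\item[(P3)] Every fractional task has $\pg j\le\sigma$ and $C_j-S_j\ge\sigma/\eta^2$.
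\end{itemize}

\paragraph*{Step 1: the plan.}
We compute a plan with $H\le(1+2\eta)\OPT$, as explained in Lemma~\ref{lem:plan}.
If it has no fractional task, List Scheduling gives a makespan of at most $3H$ and we stop.
Otherwise $H\ge\sigma/\eta^2$.

\paragraph*{Step 2: the slots and their stretch.}
Divide $[0,H]$ by a grid into $\lceil\eta H/\sigma\rceil$ equal parts.
Their length lies between $\sigma/(2\eta)$ and $\sigma/\eta$.
Keep the points $0$ and $H$.
For every fractional task $j$, also keep the first grid point larger than $S_j$ and the last one not larger than $C_j$.
The kept points cut $[0,H)$ into $O(|V|)$ half-open \emph{slots}.
Slot $i$ has length $\Delta_i\ge\sigma/(2\eta)$.
The \emph{slots of $j$} are those between its two points.
By (P3), their total length $D_j$ satisfies
\begin{equation}\label{eq:D}
D_j\ge(1-2\eta)(C_j-S_j).
\end{equation}

We attribute two kinds of GPU load to a slot.
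For a task with $x_j=0$, we call the first $\min(\pg j,\sigma)$ time units of its execution its \emph{head}, and the rest its \emph{tail}.
The task is \emph{long} if its tail is not empty.
Let $f_i$ be the total length of the heads of the tasks with $S_j$ in slot $i$, divided by $k$.
For a fractional task, let $e_j=\max(0,\cg j-\cc j)$ be the extra load caused by choosing a GPU.
Put $w_{ij}=(1-x_j)e_j\Delta_i/D_j$ if $i$ is a slot of $j$, and $w_{ij}=0$ otherwise.
Let $w_i=\sum_jw_{ij}$.

Since $g(T)=T-1-\frac1k+\frac1{kT}$, the function $g$ is a convex increasing bijection from $[1,\infty)$ to $[0,\infty)$, with $g'\le1$.
The \emph{stretch} $T_i$ of slot $i$ is a rational number that exceeds $g^{-1}\big((f_i+w_i)/\Delta_i\big)$ by a positive amount of at most $\eta$.
Thus $T_i>1$ and
\begin{equation}\label{eq:T}
(f_i+w_i)\,\frac{T_i}{T_i-1}\le\Big(T_i-\frac1k\Big)\Delta_i .
\end{equation}

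\paragraph*{Step 3: the allocation.}
Integral tasks keep their side.
For a fractional task $j$, let $\widehat T_j$ be the average stretch of its slots, weighted by their lengths.
If $e_j>0$ and $x_j\widehat T_j\ge1$, then $j$ goes to the CPUs.
All other fractional tasks go to the GPUs and form the set $F$.
Each task of $F$ is assigned to one of its slots, as explained in Lemma~\ref{lem:assign}.
We denote by $F_i$ the set assigned to slot $i$.

\paragraph*{Step 4: the schedule.}
The schedule has one \emph{phase} per slot, in the order of the slots.
The \emph{reserve} of phase $i$ is
\[
r_i=\max\Big(1,\Big\lceil\frac{kf_i}{(T_i-1)\Delta_i}\Big\rceil\Big).
\]
Inequality~\eqref{eq:T} gives $f_i\le(T_i-1)\Delta_i$, so $r_i\le k$.
Phase $i$ follows three rules.
\begin{itemize}
\item A \emph{clock} runs through slot $i$ at unit speed.
When it reaches the date $S_j$ of a task $j\notin F$, it stops until a processor of the side of $j$ is free, and $j$ is then started.
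Tasks with equal dates are taken one after the other.
\item A task of $F_i$ is started whenever a GPU is free and fewer than $k-r_i$ GPUs are running long tasks or tasks of $F_i$.
Once the clock has reached the end of the slot, a free GPU is enough.
\item Let $\theta_i$ be the time, counted from the start of the phase, at which the clock has reached the end of the slot and all tasks of $F_i$ have started.
The phase lasts $\max\big(\theta_i+\sigma,\ T_i\Delta_i/(1-2\eta)\big)$.
\end{itemize}
The heads and the tasks of $F_i$ complete within the phase in which they start.
Tails and tasks on CPUs may continue into later phases.

\subsection{Analysis of the Algorithm \algname}

The first two lemmas complete the description of Steps 1 and 3.

\begin{lemma}\label{lem:plan}
In both cases (a) and (b), a plan with $H\le(1+2\eta)\OPT$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Each time we solve the linear program, we then set $x_j=1$ for the fractional tasks with $\pc j\le\pg j$.
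As $m\ge k$, this increases neither $d_j$, nor the GPU load, nor the sum of the loads.
The remaining fractional tasks are offloadable.

In case (a), let $\sigma$ be the largest GPU time of an offloadable task (or $1$ if there is none).
Set $x_j=0$ for the fractional tasks with $x_j<\eta$.
This increases neither $d_j$ nor the CPU load, and multiplies the GPU load by at most $1/(1-\eta)$.
Every task that is still fractional has $d_j\ge\eta\,\pc j\ge\sigma/\eta^2$.
We use windows of length $d_j$, placed as early as possible, and $H=C^R/(1-\eta)$.

In case (b), the optimum lies between $\max_j\min(\pc j,\pg j)$ and $|V|$ times this value.
We can therefore guess a number $B\in[\OPT,2\OPT]$ among $O(\log|V|)$ candidates.
Let $\sigma=\eta^3B/\ell$.
An optimal schedule puts at most $k\ell/\eta^3$ tasks with $\pg j>\sigma$ on the GPUs, and we guess this set too.
We fix $x_j=0$ on this set and $x_j=1$ for all other tasks with $\pg j>\sigma$, and we solve the linear program.
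Let $C'$ be its value.
We give integral tasks windows of length $d_j$, and fractional tasks windows of length $d_j+\sigma/\eta^2$.
A path grows by at most $\ell\sigma/\eta^2=\eta B$, so we get a plan with $H=C'+\eta B$.
For the right guesses, $C'\le\OPT$.
We keep the plan with the smallest $H$.
\end{proof}

\begin{lemma}\label{lem:assign}
Each task of $F$ can be assigned to one of its slots, in polynomial time, so that every slot $i$ satisfies
\[
\sum_{j\in F_i}e_j+f_i+\frac{r_i}{k}\Delta_i\le T_i\Delta_i+\sigma .
\]
\end{lemma}
\begin{proof}
Tasks with $e_j=0$ go to any of their slots.
Any other task of $F$ has $x_j<1/\widehat T_j$.
By the convexity of $T\mapsto T/(T-1)$,
\[
e_j\le(1-x_j)\,e_j\,\frac{\widehat T_j}{\widehat T_j-1}\le\sum_iw_{ij}\frac{T_i}{T_i-1}.
\]
Hence the amounts $e_j$ can be split among the slots of their tasks so that slot $i$ receives at most $w_iT_i/(T_i-1)$.

The rounding theorem of~\cite{LST} turns a fractional assignment of items to admissible bins into an integral one, in polynomial time, exceeding each capacity by at most the largest item size.
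Here $e_j\le\sigma$, so we obtain
\[
\sum_{j\in F_i}e_j\le w_i\frac{T_i}{T_i-1}+\sigma .
\]
The definition of $r_i$ gives $\frac{r_i}k\Delta_i\le\frac{\Delta_i}k+\frac{f_i}{T_i-1}$.
Adding these two inequalities and using~\eqref{eq:T} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:feas}
The schedule is feasible, and all tasks complete by the end of the last phase.
\end{lemma}
\begin{proof}
Tasks are only started on free processors, and no task $j$ starts before the clock reaches $S_j$.
An integral task has completed when the clock reaches $C_j$, since the clock never runs faster than real time.

We claim that a fractional task $j$ completes by the end of the phase of its last slot.
This is clear if $j\in F$.
Otherwise $j$ starts on a CPU before the phase of its first slot.
By~\eqref{eq:D}, the phases of its slots last at least
\[
\frac{\widehat T_jD_j}{1-2\eta}\ge\widehat T_j\,d_j\ge\widehat T_j\,x_j\,\pc j\ge\pc j ,
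\]
which proves the claim.
By (P1), the successors of a fractional task start in later phases.
\end{proof}

Let $Z_i$ be the CPU time used during phase $i$ divided by $m$, plus the GPU time used by tails during phase $i$ divided by $k$.
Let $Y_i=\sum_{j\in F_i}(\cg j-e_j)$.

\begin{lemma}\label{lem:phase}
Phase $i$ lasts at most $(1+4\eta)T_i\Delta_i+Y_i+Z_i$.
\end{lemma}
\begin{proof}
We have $2\sigma\le4\eta\Delta_i$ and $1/(1-2\eta)\le1+4\eta$.
It is thus enough to show that $\theta_i\le T_i\Delta_i+\sigma+Y_i+Z_i$.
We bound the dates of the two events that define $\theta_i$.

\emph{The clock reaches the end of the slot.}
Consider an instant at which the clock waits for a GPU.
Let $n_h$ and $n_t$ be the numbers of heads and tails running at that instant.
We claim that
\[
n_h/r_i+n_t/k\ge1 .
\]
If no task of $F_i$ is running, then $n_h+n_t=k$, and the claim follows from $r_i\le k$.
Otherwise, consider the running task of $F_i$ that was started last.
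It started less than $\sigma$ ago, so the tasks that are now in their tails were already running at that moment.
By the second rule, the tails and the tasks of $F_i$ now occupy at most $k-r_i$ GPUs.
Hence $n_h\ge r_i$, and the claim holds again.

When the clock waits for a CPU, all CPUs are busy.
The heads of the phase have total length $kf_i$.
So the clock reaches the end of the slot within
\[
\Delta_i+kf_i/r_i+Z_i\le T_i\Delta_i+Z_i .
\]

\emph{The last task of $F_i$ starts.}
Let $t$ be the date of this event.
Before $t$, at most $r_i$ GPUs are idle at any instant.
Moreover, a GPU can be idle only while the clock is advancing or waiting for a CPU.
Counting the busy and idle GPU time up to $t$ and dividing by $k$, we get
\[
t\le\sum_{j\in F_i}\cg j+f_i+\frac{r_i}k\Delta_i+Z_i .
\]
By Lemma~\ref{lem:assign}, this is at most $T_i\Delta_i+\sigma+Y_i+Z_i$.
\end{proof}

\begin{theorem}\label{thm:alg}
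Let $\eta\in(0,1/4]$ be a fixed rational number.
\algname{} runs in polynomial time and has approximation ratio at most $\rho_k+27\eta$ on
\begin{itemize}
\item[(a)] $\eta^3$-fast instances, for all $m\ge k\ge1$;
\item[(b)] instances with a fixed number $k$ of GPUs and offloading depth at most a fixed $\ell$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $W=\sum_i(f_i+w_i)$.
This is at most the GPU load of the plan, so $W\le H$.

We first bound $\sum_i(Y_i+Z_i)$.
A task with $x_j=1$ contributes $\cc j$ to this sum.
A task with $x_j=0$ contributes $\cg j$ minus the part due to its head.
A fractional task contributes $\min(\cc j,\cg j)$ on whichever side it runs, and
\[
\min(\cc j,\cg j)\le x_j\cc j+(1-x_j)\cg j-(1-x_j)e_j .
\]
By (P2), we conclude that $\sum_i(Y_i+Z_i)\le2H-W$.

Next, $g^{-1}$ is concave, $z\mapsto g^{-1}(z)-z$ is non-decreasing, and $g^{-1}(1)=\tau_k$.
Therefore
\[
\sum_iT_i\Delta_i\le H\,g^{-1}(W/H)+\eta H\le W+(\tau_k-1+\eta)H .
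\]
By Lemmas~\ref{lem:feas} and~\ref{lem:phase}, and since $\tau_k<2.62$, the makespan is at most
\[
(\tau_k+1+\eta)H+4\eta(\tau_k+\eta)H\le(\rho_k+13\eta)H .
\]
This bound also covers the case where the algorithm stops at Step 1.
Finally, Lemma~\ref{lem:plan} gives the ratio $(\rho_k+13\eta)(1+2\eta)\le\rho_k+27\eta$.
\end{proof}

\subsection{The Integrality Gap on Unrestricted Instances}

In case (a), the analysis compares the schedule with $C^R$ only.
Such a comparison cannot give the ratio $\rho_1$ on all instances with one GPU.

\begin{proposition}\label{prop:gap}
The supremum of $\OPT/C^R$ over all instances is $1+\omega\approx4.146$, and it is approached with $k=1$.
\end{proposition}
\begin{proof}
Chen~\cite{Chen} proves that $\OPT\le(1+\omega)C^R$ on every instance.
For the lower bound, fix a small $\varepsilon>0$ and a large integer $N$, and let $T_s=1+s\varepsilon$.
The graph $G_0$ is one CPU-only task of length $1$.
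To build $G_s$, put in series $N$ copies of $G_{s-1}$ scaled by $1/N$, separated by GPU-only tasks of negligible length.
Then add one independent task $J_s$ with CPU time $T_s$ and GPU time $\varepsilon$.

If $J_s$ runs on the only GPU, it overlaps the execution of at most one copy.
Hence the optimal makespans $M_s$ of these graphs satisfy
\[
M_s\ge\min\big(T_s,\ \varepsilon+(1-1/N)M_{s-1}\big),
\]
and so $M_s\ge(1-1/N)^sT_s$.

In the linear program, give $J_s$ and all its scaled copies the GPU share $(T_s-1)/(T_s-\varepsilon)$.
Up to the negligible tasks, $G_s$ then has critical path $1$ and GPU load $\sum_{t=1}^s\varepsilon(T_t-1)/(T_t-\varepsilon)$.
For $s=\lfloor(\omega-1)/\varepsilon\rfloor$ and $\varepsilon\to0$, this load tends to $\int_1^\omega(1-1/T)\,dT=1$.

Finally, append $mN$ independent CPU-only tasks of length $1/N$ after all tasks of $G_s$.
They add $1$ to the optimal makespan.
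Letting $m\to\infty$, then $N\to\infty$, then $\varepsilon\to0$, we get $C^R\le1+o(1)$ and $\OPT\ge1+\omega-o(1)$.
\end{proof}

\section{Conditional lower bound for every number of GPUs}\label{sec:lb}

This section proves the following result.

\begin{theorem}\label{thm:lb}
Assume Hypothesis~\ref{hyp} and $P\ne NP$.
Fix $k\ge1$ and $\alpha>0$.
The problem \pbname{} with $k$ GPUs, where $m$ is part of the input, has no polynomial-time $(\rho_k-\alpha)$-approximation algorithm.
Moreover, there is a constant $\ell$ such that, for every fixed $\gamma>0$, this remains true on $\gamma$-fast instances of offloading depth at most $\ell$.
\end{theorem}

\begin{hypo}[Bazzi and Norouzi-Fard~\cite{BN}]\label{hyp}
Fix $\varepsilon,\delta>0$ and integers $q,Q>1$.
Consider a graph with layers $V_1,\dots,V_q$ of $n$ vertices each, whose edges go from one layer to the next.
It is NP-hard to tell the following cases apart.
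\begin{itemize}
\item YES case: the vertices can be labeled with $\{0,\dots,Q-1\}$ so that labels never decrease along an edge, and each label occurs at least $(1-\varepsilon)n/Q$ times in each layer.
\item NO case: any two sets of $\lfloor\delta n\rfloor$ vertices in consecutive layers are joined by an edge.
\end{itemize}
\end{hypo}

The reduction repeats the example of the introduction many times.
It needs two tools.
The first one lets an integral allocation reach the critical path of the fractional one.
The second one lets the GPUs work almost all the time without delaying the chains.

We fix a prime $b$, an integer $0<a<b$, a rational $\eta\in(0,1/4]$ and an integer $K\ge b/\eta$.
The ratio $b/a$ will be close to $\tau_k$.

\paragraph*{Hidden offsets.}
We first add a rotation to the hidden structure of Hypothesis~\ref{hyp}.

\begin{lemma}\label{lem:rot}
Under Hypothesis~\ref{hyp}, there are arbitrarily large integers $R$ for which the following holds for every $q>1$.
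Given a graph with layers $U_1,\dots,U_q$ of $N$ vertices each, with edges from one layer to the next, and a permutation $\pi$ of each layer, it is NP-hard to tell the following cases apart.
\begin{itemize}
\item YES case: each vertex $v$ has a \emph{stream} $s(v)\in\{1,\dots,R\}$ and an \emph{offset} $y(v)\in\{0,\dots,b-1\}$ such that
\begin{itemize}
\item[(i)] in each layer, each pair $(s,y)$ occurs at most $(1+\eta)N/(bR)$ times;
\item[(ii)] for each edge $(v,w)$, either $s(w)>s(v)$, or $s(w)=s(v)$ and $y(w)=y(v)$;
\item[(iii)] $s(\pi v)=s(v)$ and $y(\pi v)\ge\big((y(v)-a)\bmod b\big)$.
\end{itemize}
\item NO case: any two sets of at least $\eta N$ vertices in consecutive layers are joined by an edge.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Hypothesis~\ref{hyp} with a large $Q$, with $\varepsilon=1/Q^2$ and with $\delta=\eta/b$.
Let $U_i=V_i^b$, so that $N=n^b$.
Two tuples are adjacent if they are adjacent in every coordinate.
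The permutation $\pi$ shifts the coordinates cyclically.

In the YES case, every vertex gets a tuple of labels in $\{0,\dots,Q-1\}^b$.
As $b$ is prime, the orbits of these tuples under the shift have size $b$, except for the $Q$ constant tuples.
There are $R=Q+(Q^b-Q)/b$ orbits.
Number them by non-decreasing sum of labels, and let $s(v)$ be the number of the orbit of the labels of $v$.
In an orbit of size $b$, choose one tuple and give its $t$-th shift the offset $(-at)\bmod b$.
Give the constant tuples the offset $a$.
Then (iii) holds.

Along an edge, either the tuple of labels is unchanged or its sum increases, which gives (ii).
Each pair $(s,y)$ corresponds to at most one tuple of labels.
Each label occurs at most $(1+1/Q)n/Q$ times in $V_i$, so a tuple occurs at most $(1+1/Q)^bN/Q^b$ times in $U_i$.
As $bR/Q^b\to1$, property (i) holds for large $Q$.

In the NO case, we show by induction on $t$ that two sets of density at least $t\delta$ in $V_i^t$ and $V_{i+1}^t$ are joined by an edge.
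The case $t=1$ is the hypothesis.
In a set of $(t+1)$-tuples of density at least $(t+1)\delta$, at least a fraction $\delta$ of the first coordinates have a fiber of density at least $t\delta$.
Take an edge between two such first coordinates, and apply the induction hypothesis to their fibers.
For $t=b$ we obtain the statement.
\end{proof}

We fix such an $R$ with $\sum_{j=1}^R1/j\le\eta R$.

\paragraph*{A nested timetable.}
Let $L=Ka+b$.
For $0\le t<L$, let $\nu_t$ be the number of pairs $(i,y)$ with $0\le i<K$, $a\le y<b$ and $ia+y=t$.
Note that $\sum_t\nu_t=K(b-a)$.

We define nested intervals called \emph{segments}.
The only segment of order $2$ is $[0,1)$.
A segment $I$ of order $j\le R$ is cut into \emph{rounds} $0,\dots,L-1$.
Round $t$ consists of a \emph{pause} followed by a \emph{run}, of respective lengths
\[
\frac{\nu_t}{K(b-a)}\cdot\frac{|I|}{j}\qquad\text{and}\qquad \lambda_I=\Big(1-\frac1j\Big)\frac{|I|}{L}.
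\]
The pauses thus fill a fraction $1/j$ of $I$.
The non-empty pauses and the runs are the segments of order $j+1$.
We stop at order $R+1$ and call the segments of that order \emph{cells}.

A cell is \emph{owned} by the segment of largest order that contains it in one of its pauses, if there is one.
Let $I$ have order $j$.
The cells owned by $I$ fill a fraction $\prod_{i=j+1}^R(1-1/i)=j/R$ of each of its pauses, by the same computation as in reservoir sampling.
So, in the pause of round $t$, the cells owned by $I$ have total length
\begin{equation}\label{eq:own}
\nu_t\,\frac{|I|}{RK(b-a)} .
\end{equation}

We also give each segment a positive integer \emph{rank}.
The rank of $[0,1)$ is $2^R$.
If $I$ has order $j$ and rank $z(I)$, its pauses have rank $z(I)-2^{R-j}$ and its runs have rank $z(I)+2^{R-j}$.
The later changes add up to less than $2^{R-j}$.
Hence every segment inside a pause of $I$ has a smaller rank than $I$, and every segment inside a run of $I$ has a larger one.
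Two segments that contain the same cell are nested, so
\begin{equation}\label{eq:rank}
\text{if a cell lies in a pause of $I$ and in a run of $I'$, then } z(I)>z(I').
\end{equation}

\paragraph*{Reduction.}
The layers are grouped into \emph{blocks} of $R$ kinds.
A block of kind $1$ is a single \emph{wide} layer.
For $2\le j\le R$, a block of kind $j$ has $K$ consecutive layers for each segment of order $j$, the segments being taken from left to right.
We concatenate $KR$ blocks whose kinds are $1,2,\dots,R$, repeated $K$ times.
Let $q$ be the total number of layers.

Take a graph from Lemma~\ref{lem:rot} with $q$ layers.
All parameters fixed so far are constants, and the notation $O(\cdot)$ below hides them.
We may assume that $N$ exceeds any given constant, since smaller graphs can be examined exhaustively.

The instance $\mathcal I$ has two sets of tasks, $A_v$ and $B_v$, for each vertex $v$.
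Suppose that the layer of $v$ belongs to a segment $I$ of rank $z$, and let
\[
c_I=\frac{b}{b-a}\cdot\frac{|I|}{(1+\eta)K}.
\]
\begin{itemize}
\item $A_v$ is a chain of $N^{2z+2}$ pairs of tasks.
A pair is a GPU-only \emph{request} followed by a CPU-only \emph{piece}.
The pieces have equal lengths, which add up to $a\lambda_I$.
\item $B_v$ consists of $N^{2z}$ independent \emph{batch tasks}, each with CPU time $b\lambda_I$ and GPU time $kc_I/N^{2z+1}$.
The layer thus has $N^{2z+1}$ batch tasks, with total GPU time $kc_I$.
\end{itemize}
Let $M$ be the total number of tasks in all these layers.
Each request has length $1/(NM)$, so all requests together take at most $1/N$.
In a wide layer, $A_v$ consists of $M$ independent CPU-only tasks of length $1$, and $B_v$ is empty.

For every edge $(v,w)$, all tasks of $A_v$ precede all tasks of $A_w\cup B_w$.
For every edge $(\pi v,w)$, all tasks of $B_v$ precede all tasks of $A_w\cup B_w$.
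The platform has $k$ GPUs, and its number of CPUs is
\[
m=\lceil(1+\eta)NM/R\rceil+M\le(1+2\eta)NM/R .
\]

The construction takes polynomial time.
Only batch tasks are offloadable, and a path contains at most $q$ of them.
Their CPU times are positive constants and their GPU times are $O(1/N)$, so $\mathcal I$ is $\gamma$-fast for large $N$.

The idea is that the batch tasks of a layer are much coarser than the pieces of the same layer, but much finer than the pieces of any layer of smaller rank.
In the NO case, the layers are executed nearly one at a time, and the chains compete with their own batch.
In the YES case, the streams work on different blocks, and by~\eqref{eq:rank} a chain only meets batch tasks that are too short to delay it noticeably.

\begin{lemma}[Completeness]\label{lem:yes}
In the YES case, $\mathcal I$ has a schedule of makespan at most $(1+\eta)(K+1)R$.
\end{lemma}
\begin{proof}
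The schedule is a sequence of fewer than $(K+1)R$ \emph{epochs}.
The tasks of stream $s$ in the $\beta$-th block are executed in epoch $s+\beta$.
By (ii) and (iii), a precedence constraint never leads to a smaller stream.
So the constraints between different streams or different blocks are satisfied.

Fix an epoch.
Its streams work on blocks of distinct kinds.
By (i), the stream in a wide layer has at most $(1+\eta)NM/R$ unit tasks, and we start them all at the beginning of the epoch.
This leaves a private CPU for every other task.
We now describe the rest of the epoch, and show that it lasts $1+O(1/N)$, which is at most $1+\eta$ for large $N$.

\emph{Placement in the timetable.}
Consider a vertex $v$ treated in this epoch, in the $i$-th layer of a segment $I$, with $0\le i<K$.
Let $t(v)=ia+y(v)$.
Its tasks are placed in the rounds of $I$ as follows.
\begin{itemize}
\item The chain $A_v$ advances during the runs of rounds $t(v),\dots,t(v)+a-1$.
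\item If $y(v)<a$, the tasks of $B_v$ start on CPUs at the beginning of the run of round $t(v)$.
They complete by the end of round $t(v)+b-1$.
\item If $y(v)\ge a$, the tasks of $B_v$ are executed on the GPUs during the pause of round $t(v)$, in the cells owned by $I$.
Within a pause, the layers are executed one after the other.
\end{itemize}
All these rounds have numbers below $L$.
By (i), the batch tasks placed in the pause of round $t$ have total GPU time at most
\[
\nu_t\cdot\frac{1+\eta}{bR}\cdot kc_I=k\,\nu_t\,\frac{|I|}{RK(b-a)} .
\]
By~\eqref{eq:own}, this is $k$ times the length of the cells available to them.

\emph{Precedence constraints.}
The segments of one order follow each other in time.
It therefore remains to check the constraints from a vertex $v$ to a vertex $w$ of the same stream, in the next layer of the same segment.
If $A_v$ precedes the tasks of $w$, then (ii) gives $t(w)=t(v)+a$, as required.
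If $B_v$ precedes them, then $y(w)=y(\pi v)$, and we use (iii).
For $y(v)<a$ it gives $t(w)\ge t(v)+b$, as required.
For $y(v)\ge a$ it gives $t(w)\ge t(v)$.
In this last case, the tasks of $w$ come either after the pause that contains $B_v$, or later in that same pause.

\emph{Execution without preemption.}
We execute the cells one after the other.
Consider a cell $J$.
If it has an owner $I$, the GPUs take the next batch tasks of the corresponding pause of $I$, until their total time reaches $k|J|$ or none is left.
Each chain that should advance in $J$ takes its next pairs, until their pieces add up to at least $|J|$ or the chain ends.
A free GPU always serves a waiting request before a batch task.
We move to the next cell when all this work has completed and a time of at least $|J|$ has elapsed.
Batch tasks on CPUs simply continue across cells.
This realizes the placement above.

A batch task takes time $O(1/N)$ on a GPU, a pause involves at most $K$ layers, and the requests take at most $1/N$ in total.
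So the batch tasks taken in $J$ complete within $|J|+O(1/N)$.

Now consider a chain that advances in $J$, and let $I'$ be its segment.
Its pieces take $|J|+O(1/N)$.
The instants at which some request is running add up to at most $1/N$.
At any other instant when the chain waits, the GPUs run batch tasks of $I$ that started before its current request became ready.
This costs at most $kc_I/N^{2z(I)+1}$ per request.
By~\eqref{eq:rank} we have $z(I)\ge z(I')+1$, so the total of these waits is at most
\[
N^{2z(I')+2}\cdot\frac{kc_I}{N^{2z(I)+1}}=O(1/N).
\]
Hence cell $J$ lasts $|J|+O(1/N)$.
The number of cells is constant, so the epoch lasts $1+O(1/N)$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:no}
Let $\mu=\min\big(\frac ba,\ \frac b{b-a}+\frac1k\big)$.
In the NO case, every schedule of $\mathcal I$ has makespan at least
\[
\frac{(1-3\eta)(1-\eta)}{1+2\eta}\,(1+\mu)\,KR .
\]
\end{lemma}
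\begin{proof}
Fix a schedule, and say that a vertex starts when its first task starts.
Let $\theta_i$ be the $\lceil\eta N\rceil$-th smallest starting time in layer $i$, and let $\theta_{q+1}$ be the makespan.

Fewer than $\eta N$ vertices of layer $i$ start before $\theta_i$.
For $i<q$, let $X$ be the set of vertices of layer $i+1$ that start by time $\theta_{i+1}$.
As $|X|\ge\eta N$, fewer than $\eta N$ vertices of layer $i$ have no neighbor in $X$.
If both $v$ and $\pi v$ have a neighbor in $X$, then all tasks of $v$ complete by $\theta_{i+1}$.
So in every layer $i$, at least $(1-3\eta)N$ vertices have all their tasks within $[\theta_i,\theta_{i+1}]$.
We call these vertices \emph{confined}.

For a wide layer, the work of the confined vertices gives
\[
\theta_{i+1}-\theta_i\ge\frac{(1-3\eta)NM}{m}\ge\frac{1-3\eta}{1+2\eta}\,R .
\]

Now let layer $i$ belong to a segment $I$ of order $j$ and rank $z$.
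If a batch task of a confined vertex runs on a CPU, then $\theta_{i+1}-\theta_i\ge b\lambda_I$.
Otherwise, the batch tasks of the layer use at least $(1-3\eta)kc_I$ units of GPU time within $[\theta_i,\theta_{i+1}]$.

In this second case, take the chain of one confined vertex.
Call a pair of this chain \emph{disturbed} if a batch task of the layer starts on a GPU between the end of its request and the end of its piece.
These time intervals are disjoint.
So at most $N^{2z+1}$ of the $N^{2z+2}$ pairs are disturbed.
During the piece of an undisturbed pair, the GPU that served its request runs no batch task of the layer.
Therefore
\[
k(\theta_{i+1}-\theta_i)\ge(1-3\eta)\,kc_I+(1-1/N)\,a\lambda_I .
\]

Since $L\le(1+\eta)Ka$, we have $a\lambda_I\ge(1-\frac1j)\frac{|I|}{(1+\eta)K}$.
For large $N$, both cases thus yield
\[
\theta_{i+1}-\theta_i\ge\frac{1-3\eta}{1+\eta}\Big(1-\frac1j\Big)\frac{|I|}{K}\,\mu .
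\]
Each segment has $K$ layers, and the segments of order $j$ partition $[0,1)$.
A block of kind $j\ge2$ therefore contributes at least $\frac{1-3\eta}{1+\eta}(1-\frac1j)\mu$ to the makespan.
By the choice of $R$, we have $\sum_{j=2}^R(1-\frac1j)\ge(1-\eta)R$.
Summing over the $K$ blocks of each kind, including the wide ones, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
The equation $g(\tau_k)=1$ can be written as $\tau_k=\frac{\tau_k}{\tau_k-1}+\frac1k$.
Hence $\mu$ tends to $\tau_k$ when $b/a$ does.
Choose a large prime $b$ and $a=\lfloor b/\tau_k\rfloor$, so that $\mu>\tau_k-\alpha/2$.
As $K+1\le(1+\eta)K$, the ratio between the bounds of Lemmas~\ref{lem:no} and~\ref{lem:yes} is at least
\[
\frac{(1-3\eta)(1-\eta)}{(1+2\eta)(1+\eta)^2}\,(1+\mu).
\]
For small $\eta$, this exceeds $\rho_k-\alpha$.
A $(\rho_k-\alpha)$-approximation algorithm would then separate the two cases of Lemma~\ref{lem:rot} in polynomial time.
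The last statement of the theorem holds with $\ell=q$.
\end{proof}

Theorems~\ref{thm:alg} and~\ref{thm:lb} together give the thresholds.

\begin{corollary}
Assume Hypothesis~\ref{hyp} and $P\ne NP$.
Fix $k\ge1$ and let $m$ be part of the input.
The infimum of the ratios achievable in polynomial time tends to $\rho_k$ on $\gamma$-fast instances as $\gamma\to0$, and also on instances of offloading depth at most $\ell$ as $\ell\to\infty$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Under the hypothesis used in~\cite{FKLS} and $P\neq NP$, the ratio $3$ is out of reach for every fixed number of GPUs when the number of CPUs is part of the input.
No constant ratio below $\rho_k=2+(1+\sqrt{4k^2+1})/(2k)$ is possible.
The algorithm \algname{} comes arbitrarily close to $\rho_k$ when the accelerators are fast enough, and when $k$ and the offloading depth are bounded.

For unrestricted instances, the conditional threshold lies between $3.618$ and $4.147$, and its value remains open.
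By Proposition~\ref{prop:gap}, a better upper bound needs more than the standard linear program.
By Theorem~\ref{thm:alg}, a better lower bound needs instances outside both of our classes.
It would also be useful to remove Hypothesis~\ref{hyp}, which enters the proof only through Lemma~\ref{lem:rot}.

\end{document}
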